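# How Many Iterations Does Damped Gauss-Newton Need in a CANDECOMP/PARAFAC Swamp?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The damped Gauss-Newton (dGN) algorithm is the standard remedy for CANDECOMP/PARAFAC (CP) problems whose components are nearly collinear in all modes. We determine how its number of iterations depends on the angle $\nu$ between the components, for noise-free tensors of any order $N\ge3$ and rank $R\ge2$ with positive weights and linearly independent factor columns. With Nielsen's damping rule, dGN takes $\Theta(\nu^{-2})$ iterations from most points of a fixed relative neighbourhood of the solution. From the same points, the undamped method converges quadratically with constants independent of $\nu$, although the Jacobian has condition number of order $\nu^{-3}$. Damping leads the iterates into a curved valley. Inside it, every damping strategy that keeps the error below its starting value needs $\Omega(\nu^{-3/2})$ iterations, and alternating least squares takes $\Theta(\nu^{-4})$ sweeps.

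## 1. Introduction

Alternating least squares (ALS) slows down severely in a *swamp*, where the components of a CP decomposition are nearly collinear in all modes [1, 2]. The dGN, or Levenberg-Marquardt, algorithm does much better on such data [3, 4]. Phan, Tichavský and Cichocki [1] reduced the cost of one dGN iteration and tested their algorithm on the factors

$$a_1^{(n)}=u_1^{(n)},\qquad a_r^{(n)}=u_1^{(n)}+\nu\,u_r^{(n)}\quad(r\ge2),\tag{1.1}$$

with orthonormal $u_r^{(n)}$. In their experiments the *number* of iterations also depends strongly on $\nu$. For fourth-order tensors of rank 10, it rises from 21 at $\nu=0.9$ to 384 at $\nu=0.1$.

We ask what law governs this growth, and whether ill-conditioning makes it unavoidable. For noise-free data and local starting points, we show that the law is $\nu^{-2}$ and that the growth disappears when damping and its acceptance test are removed. To cross a swamp, the algorithm must transfer weight between components. A dGN step divides each change of weight equally among the modes, which increases the total weight to second order. The error is very sensitive to the total weight, so long steps are rejected even though they point towards the solution.

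Section 2 defines the model, and Section 3 recalls the algorithms and earlier work. Section 4 states and proves the main theorem, and Section 5 gives conclusions. The technical lemmas are proved in the appendices.

## 2. Tensor notation and the swamp model

Let $N\ge3$, $R\ge2$ and $I_n\ge R$. We identify tensors with their vectorizations and write $\|\cdot\|$ for the Euclidean norm. A point $z=(\lambda,v)$ consists of weights $\lambda\in\mathbb R^R$ and vectors $v_r^{(n)}\in\mathbb R^{I_n-1}$. For $0<\nu\le1$ it represents the tensor

$$\widehat{\mathcal Y}(z)=\sum_{r=1}^R\lambda_r\begin{bmatrix}1\\ \nu v_r^{(1)}\end{bmatrix}\circ\cdots\circ\begin{bmatrix}1\\ \nu v_r^{(N)}\end{bmatrix}.\tag{2.1}$$

Factor matrices with positive first rows determine $z$ uniquely.

**Definition 2.1 (Swamp).** Fix $z^*=(\lambda^*,v^*)$ such that all $\lambda_r^*>0$ and, for each $n$, the $R$ vectors $v_r^{*(n)}$ are affinely independent. The associated swamp is the family of data tensors $\mathcal Y=\widehat{\mathcal Y}(z^*)$, indexed by $\nu$.

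Orthogonal changes of basis in the modes do not affect the algorithms below. After such a change, (1.1) is the swamp in which all weights are 1 and the $v_r^{*(n)}$ are zero and $R-1$ coordinate vectors.

We measure accuracy by

$$e(z)=\|z-z^*\|,\qquad \Delta(z)=\max_{r,s}\big|\gamma_r^*(\lambda_r-\lambda_r^*)-\gamma_s^*(\lambda_s-\lambda_s^*)\big|,$$

where $\gamma_r=\lambda_r^{2/N-2}/N$ and $\gamma_r^*$ is its value at $z^*$. Thus $e$ measures angular errors relative to the angles between the components. The quantity $\Delta$ measures how badly the weight is distributed. For (1.1) it equals $\max_{r,s}|\lambda_r-\lambda_s|/N$.

**Notation 2.2 (Degrees).** The *degree* of a tensor entry is the number of its indices that differ from 1. The part of $x$ of degree $j$ is $x_{[j]}$, and $x_{\rm lo}=x_{[\le2]}$, $x_{\rm hi}=x_{[\ge3]}$. The diagonal matrix $D$ multiplies entries of degree $j$ by $\nu^j$. Let $M(z)$ be (2.1) with $\nu=1$, and let $M'$ be its derivative. We put

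$$f=M(z)-M(z^*),\qquad F=\widehat{\mathcal Y}(z)-\mathcal Y=Df,\qquad L=DM'(z).$$

The positive constants $c,C$, and those implied by $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on $z^*$, the dimensions and the number $\tau$ below. A star, as in $\lesssim_*$, also allows dependence on the tolerances $\delta,\varepsilon$ of Theorem 4.1. No constant depends on $\nu$.

## 3. CP algorithms

An ALS sweep minimizes $\|F\|$ over each factor matrix in turn.

Let $J$ be the Jacobian of $F$ with respect to all factor entries, and let $H=J^TJ$. The dGN step, its predicted decrease and its gain ratio are

$$d=-(H+\mu I)^{-1}J^TF,\qquad P=\|F\|^2-\|F+Jd\|^2=d^T(H+2\mu I)d,\qquad \rho=\frac{\|F\|^2-\|F^+\|^2}{P}.\tag{3.1}$$

Here $F^+$ is the residual after $d$ is added to the factors. The undamped step is $d=-J^\dagger F$. As in [1], the $N$ vectors of each component are rescaled to equal norms before every step.

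Nielsen's rule [5], with the doubling used in [1], accepts the step if $\rho>0$ and sets

$$\mu\leftarrow\begin{cases}\mu\,\max\{1/3,\;1-(2\rho-1)^3\},&\rho>0,\\ 2\mu,&\rho\le0.\end{cases}\tag{3.2}$$

(The first case is printed in [1] with 2 in place of $\mu$; we follow [5].) Initially $\mu_0=\tau\max\operatorname{diag}H$ with a fixed $\tau>0$. Rejected steps count as iterations.

Uschmajew [6] proved local linear convergence of ALS, and Hu et al. [7] obtained explicit rates for orthogonal and incoherent factors. Mohlenkamp [8] studied swamps through the gradient flow of the error. With Young and Bárány [9], he related the speed of block coordinate descent to the narrowness of a valley. Recent experiments with Newton-type methods on collinear factors appear in [10].

The closest theorem is due to Breiding and Vannieuwenhoven [11]. For the Riemannian Gauss-Newton method with zero residual, they prove quadratic convergence within a radius of order at most $1/\kappa$, where $\kappa$ is the condition number. In a swamp this radius is $O(\nu^3)$. Theorem 4.1(a) allows errors of order 1 in the weights and of order $\nu$ in the angles.

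It is well known that requiring the error to decrease can slow Newton-type methods in curved valleys. See Deuflhard [12], Transtrum and Sethna [13], and Liu and Zhang [14]. Worst-case lower bounds for Gauss-Newton methods have been proved on specially constructed functions [15]. We know of no earlier matching bounds for dGN on CP problems in terms of collinearity.

## 4. Iteration counts in a swamp

Let $K_\varepsilon$ be the first $k$ for which $e(z_k)\le\varepsilon$.

**Theorem 4.1 (Iteration counts).** *For every swamp there are $C_0,\delta_0>0$ with the following property. Fix $0<\delta\le\delta_0$ and $0<\varepsilon\le\delta^2$. Let $\nu$ be sufficiently small, and let*

$$e(z_0)\le\delta,\qquad \Delta(z_0)\ge C_0\delta^2.\tag{4.1}$$

**(a)** *The undamped method, with every step accepted, satisfies $e(z_k)\le2^{1-2^k}e(z_0)$. This needs only $e(z_0)\le\delta_0$ and holds for all $0<\nu\le1$.*

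**(b)** *The dGN algorithm with the rule (3.2) satisfies*

$$\boxed{K_\varepsilon\asymp_*\nu^{-2}.}$$

*Suppose in addition that $\|F(z_0)\|\le\delta\nu^3$.*

**(c)** *Consider any method whose steps satisfy $d\in\operatorname{range}J^T$ and $\|F+Jd\|\le\|F\|$, and whose iterates satisfy $\|F(z_k)\|\le\|F(z_0)\|$. Then $K_\varepsilon\gtrsim_*\nu^{-3/2}$.*

**(d)** *ALS needs $K_\varepsilon\asymp_*\nu^{-4}$ sweeps.*

The second condition in (4.1) excludes only a subset of a slab of width $O(\delta^2)$. Hence (b) applies to all but a fraction $O(\delta)$ of a ball that does not depend on $\nu$. The steps allowed in (c) include dGN steps with arbitrary damping, shortened dGN steps, dogleg steps and truncated unpreconditioned conjugate gradient steps.

To prove the theorem, we first describe the Jacobian degree by degree and then analyse a single step.

### 4.1. Structure of the Jacobian

Write a variation of $z$ as $(\alpha,p)$, where the *weight part* $\alpha$ is the variation of $\lambda$.

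**Lemma 4.2 (Ranks).** *The following statements hold on a closed ball $\mathcal U$ around $z^*$.*

1. *$M'_{[0]}(\alpha,p)=\sum_r\alpha_r$, and $p\mapsto M'_{[1]}(0,p)$ is onto.*
2. *The kernel of $M'_{\rm lo}$ has dimension $R(R-1)/2$. Every $\xi$ with $\sum_r\xi_r=0$ is the weight part of a kernel vector of norm $O(\|\xi\|)$.*
3. *$M'_{[\le3]}$ is injective.*

This is a differential form of the familiar fact that second moments determine components up to a rotation, which third moments resolve [16]. After shrinking $\mathcal U$, part 3 gives

$$\|Lh\|\gtrsim\nu^3\|h\|\ \text{ for all }h,\qquad \|F\|\gtrsim\nu^3e,\qquad\|f\|\lesssim e.\tag{4.2}$$

By part 2, the smallest nonzero singular value of $J$ has exact order $\nu^3$. Moreover, $\{f_{\rm lo}=0\}$ is a manifold along which the weights can be redistributed while $\|F\|\lesssim\nu^3e$. This manifold is the floor of the valley. It contains starting points, independent of $\nu$, that satisfy all the hypotheses of (c) and (d).

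**Lemma 4.3 (Uniform bound).** *On $\mathcal U$ we have $\|L^\dagger Dy\|\lesssim\|y\|$ for all $y$.*

For a fixed matrix $M'$, this follows from Stewart's theorem on scaled pseudo-inverses [17]. The constant ranks in Lemma 4.2 make the bound uniform in $z$. Both lemmas are proved in Appendix A.

Since $f=M'(z)(z-z^*)+O(e^2)$, Lemma 4.3 yields

$$\widehat\zeta:=-L^\dagger F=z^*-z+O(e^2).\tag{4.3}$$

### 4.2. Structure of one step

Write the normalized factors and an increment $d$ as

$$a_r^{(n)}=s_{rn}\begin{bmatrix}1\\ \nu v_r^{(n)}\end{bmatrix},\qquad d_r^{(n)}=\sigma_{rn}a_r^{(n)}+s_{rn}\begin{bmatrix}0\\ \nu p_r^{(n)}\end{bmatrix},$$

where $s_{rn}^2=\lambda_r^{2/N}+O(\nu^2)$. Put $\alpha_r=\lambda_r\sum_n\sigma_{rn}$ and $\zeta=(\alpha,p)$. Then $Jd=L\zeta$, and the new point $z^+$ is

$$\lambda_r^+=\lambda_r\prod_n(1+\sigma_{rn}),\qquad v_r^{(n)+}=v_r^{(n)}+\frac{p_r^{(n)}}{1+\sigma_{rn}}.\tag{4.4}$$

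Because $L$ is injective, $d\in\operatorname{range}J^T$ exactly when $d$ is the shortest increment with its value of $\zeta$. This means that

$$\|a_r^{(n)}\|^2\sigma_{rn}+s_{rn}^2\nu^2\langle v_r^{(n)},p_r^{(n)}\rangle$$

does not depend on $n$. The norms $\|a_r^{(n)}\|$ do not depend on $n$ either, so

$$\sigma_{rn}=\frac{\alpha_r}{N\lambda_r}+O(\nu^2\|p\|).\tag{4.5}$$

The Euclidean inner product of shortest increments therefore defines an inner product on variations, with

$$\langle\zeta,\zeta'\rangle_\nu=\sum_r\gamma_r\alpha_r\alpha_r'+O(\nu^2\|\zeta\|\|\zeta'\|),\qquad\|\zeta\|_\nu^2\asymp\|\alpha\|^2+\nu^2\|p\|^2.\tag{4.6}$$

Let $w=F+L\zeta$ be the predicted residual and $q=F^+-w$ the linearization error.

**Lemma 4.4 (Curvature).** *If $d\in\operatorname{range}J^T$ and $\|\zeta\|$ is below a small constant, then*

$$z^+=z+\zeta+O(\|\zeta\|^2),\quad\|\lambda^+-\lambda\|\lesssim\|\alpha\|+\nu^2,\quad\|q\|\lesssim\|\zeta\|_\nu^2,\quad\|D^{-1}q\|\lesssim\|\zeta\|^2,$$

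*and*

$$q_{[0]}\ge c\|\alpha\|^2-C\nu^4.\tag{4.7}$$

*Proof.* The first two estimates follow from (4.4) and (4.5). The next two are Taylor's theorem, applied in the factor entries and to $M$, respectively. Finally,

$$q_{[0]}=\sum_r\lambda_r\Big(\prod_n(1+\sigma_{rn})-1-\sum_n\sigma_{rn}\Big)=\frac{N-1}{2N}\sum_r\frac{\alpha_r^2}{\lambda_r}+O(\|\alpha\|^3+\nu^2\|\alpha\|+\nu^4).$$

The weights are positive, so (4.7) follows. ∎

The dGN step minimizes $\|F+L\zeta\|^2+\mu\|\zeta\|_\nu^2$. Hence

$$\langle w,Lh\rangle+\mu\langle\zeta,h\rangle_\nu=0\ \text{ for all }h,\qquad P=\|L\zeta\|^2+2\mu\|\zeta\|_\nu^2\le\|F\|^2.\tag{4.8}$$

Taking $h=\widehat\zeta-\zeta$ gives

$$\|L(\widehat\zeta-\zeta)\|^2=\mu\langle\zeta,\widehat\zeta-\zeta\rangle_\nu.\tag{4.9}$$

Near $z^*$, (4.3) shows that $P>0$ unless $z=z^*$. When Lemma 4.4 applies, $\|q\|\lesssim P/\mu$, and so

$$(1-\rho)P=2\langle w,q\rangle+\|q\|^2,\qquad|1-\rho|\lesssim\chi+\chi^2,\quad\text{where }\chi=\|F\|/\mu.\tag{4.10}$$

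The next two lemmas are proved in Appendices B and C. The first describes a step inside the valley. The second shows that the rule (3.2) enters the valley before it has corrected the weights.

**Lemma 4.5 (Inside the valley).** *Let $\eta>0$ be below a small constant, and let $z\in\mathcal U$ satisfy $\|F\|\le\eta\nu^3$. For every $\mu>0$ we have $e,\|\zeta\|\lesssim\eta$, so that $z^+\in\mathcal U$. Moreover, with constants independent of $\eta$:*

1. *$\|\alpha\|\lesssim\nu^6/\mu+\nu^2$.*
2. *$\|w_{\rm lo}\|\lesssim\eta\mu+\nu^4$ and $\|F_{\rm lo}\|\le\sqrt P+C(\eta\mu+\nu^4)$.*
3. *If $\mu\ge\nu^4/\eta$ and $\rho<3/4$, then $P\gtrsim\mu^2$. If also $\rho<1/4$, the next iteration under (3.2) has predicted decrease $\gtrsim\mu^2$ as well.*

**Lemma 4.6 (Entering the valley).** *Let $e(z_0)\le\delta\le\delta_0$, and let $\nu$ be small in terms of $\delta$. Run dGN with (3.2), and let $k_1$ be the first index with $\mu_{k_1}<\nu^3$. Then*

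$$k_1\lesssim\log(1/\nu),\qquad\mu_{k_1}\ge\nu^3/3,\qquad e(z_{k_1})\lesssim\delta,\qquad\|F(z_{k_1})\|\le C_1\delta\nu^3,$$

*and $|\Delta(z_k)-\Delta(z_0)|\lesssim\delta^2$ for all $k\le k_1$.*

### 4.3. Proof of Theorem 4.1

Since $\Delta\lesssim e$, we may choose $C_0$ so large that $e(z)\le\varepsilon$ implies $\Delta(z)<\Delta(z_0)/2$. For the lower bounds, it is then enough to bound the time needed to halve $\Delta$.

**Part (a).** By (4.3) and Lemma 4.4, $e(z^+)\le Ce(z)^2$. Take $C\delta_0\le1/2$ and iterate.

**Part (c).** By (4.2) and induction, the iterates stay in $\mathcal U$ and satisfy $e,\|\zeta\|\lesssim\delta$. Each step has $q_{[0]}\le\|F^+\|+\|w\|\le2\delta\nu^3$. By Lemma 4.4 it changes $\lambda$ by $O(\nu^{3/2})$, which proves the bound.

**Part (b), lower bound.** Enlarge $C_0$ so that Lemma 4.6 gives $\Delta(z_k)\ge\frac34\Delta(z_0)$ for $k\le k_1$. The error never increases, so Lemma 4.5 applies from $k_1$ onwards with $\eta=C_1\delta$. Let $K$ be the first index with $\Delta(z_K)<\Delta(z_0)/2$. We may assume that $K$ is finite. All indices below lie in $[k_1,K)$.

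Put $t_k=\nu^6/\mu_k$. Call an iteration *good* if $\rho_k\ge1/4$, and *bad* otherwise. The actual decreases telescope, so

$$\sum_{k\ \rm good}P_k\le4\nu^6.\tag{4.11}$$

Rule (3.2) gives $t_{k+1}\le3t_k$ always, and $t_{k+1}\le\frac89t_k$ after a bad iteration. Since $t_{k_1}\le3\nu^3$, summing these inequalities yields

$$\sum_kt_k\lesssim\nu^3+\sum_{k\ \rm good}t_k.\tag{4.12}$$

We claim that every accepted step satisfies

$$t\lesssim_*\|\alpha\|+\nu^2.\tag{4.13}$$

As in (c), acceptance implies $\|\alpha\|\lesssim\nu^{3/2}$. On the other hand, $e\lesssim\delta$ and $\Delta\ge C_0\delta^2/2$. For large $C_0$, (4.3) shows that the weight part of $\widehat\zeta$ has norm at least $\delta^2$. Thus $\|\widehat\zeta-\zeta\|\ge\delta^2/2$ for small $\nu$. By (4.2), (4.9) and (4.6),

$$\nu^6\delta^4\lesssim\mu\langle\zeta,\widehat\zeta\rangle_\nu\lesssim\mu(\|\alpha\|+\nu^2),$$

which is (4.13).

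Now let $j$ be good with $t_j>3\nu^2$. Rejections decrease $t$, so there is a last accepted iteration $i$ with $k_1\le i<j$. Then $z_j=z_i^+$ and $t_j\le3t_i$, whence $\mu_i,\mu_j<\nu^4$. Apply (4.7) at $i$, and Lemma 4.5(2) at both $i$ and $j$. Writing $\alpha(i)$ and $w(i)$ for the quantities of iteration $i$, we get

$$\|\alpha(i)\|^2\lesssim|F_{[0]}(z_j)|+|w_{[0]}(i)|+\nu^4\lesssim\sqrt{P_j}+\nu^4.$$

Together with (4.13), this proves $t_j\lesssim_*P_j^{1/4}+\nu^2$. The same bound is trivial when $t_j\le3\nu^2$.

By Lemmas 4.4 and 4.5(1), iteration $k$ changes $\lambda$ by $O(t_k+\nu^2)$. Using (4.12), Hölder's inequality and (4.11), we obtain

$$\Delta(z_0)\lesssim\sum_k(t_k+\nu^2)\lesssim_*\nu^3+K^{3/4}\nu^{3/2}+K\nu^2.$$

The middle term equals $(K\nu^2)^{3/4}$. Therefore $K\nu^2\gtrsim_*1$.

**Part (b), upper bound.** Consider the iterations $k_1\le k<K_\varepsilon$. The bound (4.11) holds for them too. If $\mu_k\ge\nu^3/2$, then (4.10) gives $\rho_k\ge3/4$, so $\mu$ decreases. Since $\mu$ at most doubles in one iteration, $\mu_k\le\nu^3$ throughout.

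Put $\bar\mu=\nu^4/\eta$ and $\ell_k=\max\{0,\log(\mu_k/\bar\mu)\}$. Comparing the dGN step with $\theta\widehat\zeta$, where $0\le\theta\le1$, gives

$$P\ge(2\theta-\theta^2)\|L\widehat\zeta\|^2-\mu\theta^2\|\widehat\zeta\|_\nu^2\ge\theta(c\nu^6-C\mu\theta)\|\widehat\zeta\|^2.$$

Here $\|\widehat\zeta\|\ge\varepsilon/2$ by (4.3). If $\mu\le2\bar\mu$, taking $\theta$ to be a small multiple of $\eta\nu^2$ gives $P\gtrsim_*\nu^8$.

Call a good iteration $k$ *productive* if at least one of the following holds:

- $\mu_k\le2\bar\mu$;
- $\rho_k<3/4$;
- $k>k_1$ and iteration $k-1$ is bad.

The preceding estimate and Lemma 4.5(3) show that a productive iteration has $P_k\gtrsim_*\nu^8(1+\ell_k)$. By (4.11),

$$\sum_{k\ \rm productive}(1+\ell_k)\lesssim_*\nu^{-2}.$$

Every other good iteration decreases $\ell$ by at least $\log(8/7)$. A maximal run of such iterations begins either at $k_1$ or directly after a productive iteration $j$. Its length is $O(\log(1/\nu))$ in the first case and $O(1+\ell_j)$ in the second. Hence the number of good iterations is $\lesssim_*\nu^{-2}$.

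Finally, after $g$ good and $b$ bad iterations,

$$(9/8)^b\,3^{-g}\mu_{k_1}\le\mu\le\nu^3\le3\mu_{k_1}.$$

Thus $b\lesssim g+1$, and $K_\varepsilon\lesssim_*\nu^{-2}$.

**Part (d).** Let $E_n$ be the space of variations with $p^{(m)}=0$ for all $m\ne n$. Updating mode $n$ minimizes $\|F+L\zeta\|$ over $E_n$. Such an update has $q=0$ and $\lambda^+=\lambda+\alpha$, and it decreases $\|F\|^2$ by $\|L\zeta\|^2$. As in (c), the iterates stay within $O(\delta)$ of $z^*$.

For $m\ne n$, the entries of $L\zeta$ include $\sum_r\alpha_r$ and $\nu\sum_r\alpha_rv_r^{(m)}$. Affine independence gives $\|L\zeta\|\gtrsim\nu\|\alpha\|$. The total decrease of $\|F\|^2$ is at most $\nu^6$. By the Cauchy-Schwarz inequality, $K$ sweeps change $\lambda$ by $O(\sqrt K\nu^2)$. This proves the lower bound.

For the upper bound, consider a sweep that starts at $z$ with $e(z)>\varepsilon$ and decreases $\|F\|^2$ by $S^2$. Let $y_n$ be the point reached after mode $n$. Then

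$$\|F(z)-F(y_n)\|\lesssim S,\qquad\|L(z)-L(y_n)\|\lesssim\nu\|z-y_n\|\lesssim S/\nu^2.$$

The second estimate uses (4.2) and the fact that $M'_{[0]}$ is constant.

Split $\widehat\zeta=\sum_nh_n$ with $h_n\in E_n$, dividing the weight part equally. The degree-zero entry of $L(z)h_n$ has magnitude at most $\|L\widehat\zeta\|\le\nu^3$, so $\|L(z)h_n\|\lesssim\nu$. Optimality of the update gives $\langle F(y_n),L(y_n)h_n\rangle=0$. Since $\|F(y_n)\|\le\nu^3$, it follows that $|\langle F(z),L(z)h_n\rangle|\lesssim\nu S$. Summing over $n$,

$$\nu^6\varepsilon^2\lesssim\|L\widehat\zeta\|^2=-\langle F,L\widehat\zeta\rangle\lesssim\nu S.$$

Thus $S^2\gtrsim_*\nu^{10}$, and there are $\lesssim_*\nu^{-4}$ such sweeps. ∎

### 4.4. Consequences for the damping parameter

The undamped method is fast because it is allowed to increase the error. From a starting point as in (c), (4.3) and (4.7) show that its first step raises $\|F\|$ from $O(\nu^3)$ to at least a positive constant independent of $\nu$.

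The increase is brief. By part (a) and (4.2),

$$\|F(z_j)\|\lesssim2^{-2^j}\nu^{-3}\|F(z_0)\|.$$

The error is therefore at most half its initial value after $\log_2\log_2(1/\nu)+O(1)$ steps. A test applied only after that many tentative steps, as in the watchdog technique [18], would accept them.

The fast inversion in [1] is stated for $\mu>0$, and sufficiently small positive damping does no harm. Indeed, (4.9) implies $\|\zeta\|_\nu\le\|\widehat\zeta\|_\nu$, and then $\|\widehat\zeta-\zeta\|\lesssim\mu\nu^{-6}e$. For $\mu\le\nu^6$ and $e\le\delta_0$ this gives

$$e(z^+)\lesssim e^2+\mu\nu^{-6}e.$$

With $\mu\le c\nu^6$ and no acceptance test, every iteration at least halves $e$.

## 5. Conclusions

In the valley of a swamp with angle $\nu$, ALS takes $\Theta(\nu^{-4})$ sweeps. The dGN algorithm with Nielsen's rule enters this valley from most nearby starting points and takes $\Theta(\nu^{-2})$ iterations. Undamped Gauss-Newton needs a number of iterations that is bounded independently of $\nu$.

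These results are local in the coordinates (2.1) and asymptotic in $\nu$. They assume exact arithmetic, noise-free data and positive weights, and their constants depend on the order and the rank. They do not cover the noisy, SVD-initialized experiments of [1], and no new simulations are reported here. We have not determined whether some monotone damping rule attains the exponent $3/2$ in part (c).

## Appendix A. Proofs of Lemmas 4.2 and 4.3

*Proof of Lemma 4.2.* Let $B_n$ have columns $b_r^{(n)}=[1;v_r^{(n)}]$, and let $\Lambda=\operatorname{diag}\lambda$. Choose $\mathcal U$ so that the weights are positive and every $B_n$ has full column rank.

The entry of $M$ of degree 0 is $\sum_r\lambda_r$, and those of degree 1 are $\sum_r\lambda_rv_r^{(n)}$. This proves part 1.

The entries of degree at most 2 are those of the matrices $B_n\Lambda B_m^T$, $n\ne m$. A variation therefore lies in $\ker M'_{\rm lo}$ exactly when

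$$\dot B_n\Lambda B_m^T+B_n\operatorname{diag}(\alpha)B_m^T+B_n\Lambda\dot B_m^T=0\qquad(n\ne m),$$

where $\dot B_n$ has columns $[0;p_r^{(n)}]$. Projecting onto the orthogonal complement of the range of $B_n$ shows that $\dot B_n=B_nX_n$ for some $X_n$.

Put $W_n=X_n\Lambda+\frac12\operatorname{diag}\alpha$. The equations become $W_n=-W_m^T$ for all $n\ne m$. Since $N\ge3$, all the $W_n$ equal one skew-symmetric matrix $W$. The first row of $\dot B_n$ vanishes exactly when $\alpha=2W^T\mathbf 1$. Thus the kernel is parametrized bijectively by skew-symmetric matrices. If $\sum_r\xi_r=0$, the choice $W=(\mathbf 1\xi^T-\xi\mathbf 1^T)/(2R)$ gives $\alpha=\xi$. This proves part 2.

The entries of $\sum_r\lambda_rb_r^{(1)}\circ b_r^{(2)}\circ b_r^{(3)}$ are entries of $M_{[\le3]}$. In the derivative of this tensor along a kernel vector, the coefficient of $b_i^{(1)}\circ b_r^{(2)}\circ b_r^{(3)}$ with $i\ne r$ is $W_{ir}$. If the derivative vanishes, then $W=0$. This proves part 3. ∎

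*Proof of Lemma 4.3.* Let $V_0$ be the space of all variations, and let $V_j=\ker M'_{[\le j-1]}$ for $1\le j\le4$. By Lemma 4.2, these spaces have constant dimensions and $V_4=0$. By continuity and compactness, $M'_{[j]}$ is uniformly bounded below on $V_j\cap V_{j+1}^\perp$.

Write $L^\dagger Dy=h_0+\dots+h_3$ with $h_j\in V_j\cap V_{j+1}^\perp$. Let $h_{<j}$ and $h_{\ge j}$ denote the corresponding partial sums. The tensor $Lh_{\ge j}$ is supported in degrees at least $j$. The normal equations therefore give

$$\|Lh_{\ge j}\|^2=\langle D(y-M'h_{<j}),Lh_{\ge j}\rangle\le\nu^j\|y-M'h_{<j}\|\,\|Lh_{\ge j}\|.$$

Also $\|Lh_{\ge j}\|\ge\nu^j\|M'_{[j]}h_j\|\gtrsim\nu^j\|h_j\|$. Hence $\|h_j\|\lesssim\|y\|+\|h_{<j}\|$, and induction on $j$ finishes the proof. ∎

## Appendix B. Proof of Lemma 4.5

We first derive four estimates that do not require a small residual.

**Lemma B.1.** *After shrinking $\mathcal U$, the dGN step at any $z\in\mathcal U$ satisfies, with $u=D^{-1}w=f+M'\zeta$,*

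$$\|w_{\rm lo}\|\lesssim\mu\|\zeta\|+\nu\|w_{\rm hi}\|+\nu^2\|f_{\rm lo}\|^2,\tag{B.1}$$

$$|\gamma_r\alpha_r-\gamma_s\alpha_s|\lesssim\nu^3\|w_{\rm hi}\|/\mu+\nu^2\|\zeta\|,\tag{B.2}$$

$$\|u_{[\le1]}\|\lesssim\mu\|\zeta\|+\nu^2\|u\|,\tag{B.3}$$

$$\|\zeta\|\lesssim\|f_{[\le1]}\|+\nu e/\sqrt\mu\qquad\text{if }\mu\ge\nu^2.\tag{B.4}$$

*Proof.* For (B.1), note that $M_{\rm lo}$ has constant rank. Its local image is thus a smooth manifold containing both $M_{\rm lo}(z)$ and $M_{\rm lo}(z^*)$. Consequently

$$f_{\rm lo}-\omega\in\operatorname{range}M'_{\rm lo}(z)\quad\text{for some }\omega\text{ with }\|\omega\|\lesssim\|f_{\rm lo}\|^2.$$

By Lemma 4.2(1), we may take $\omega$ to be supported in degree 2.

Put $X=\|w_{\rm lo}-\nu^2\omega\|$. Choose $h$ with $M'_{\rm lo}h=u_{\rm lo}-\omega$ and $\|h\|\lesssim X/\nu^2$. Subtracting a kernel vector from Lemma 4.2(2), we may assume that the weight part of $h$ is $(u_{[0]}/R)\mathbf 1$, which has norm $O(X)$. Now $(Lh)_{\rm lo}=w_{\rm lo}-\nu^2\omega$ and $\|(Lh)_{\rm hi}\|\lesssim\nu X$. By (4.8) and (4.6),

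$$X^2\lesssim\big(\nu^2\|\omega\|+\nu\|w_{\rm hi}\|+\mu\|\zeta\|\big)X,$$

which proves (B.1).

For (B.2), apply (4.8) to a bounded vector in $\ker M'_{\rm lo}$ whose weight part is the difference of the $r$th and $s$th coordinate vectors.

For (B.3), first apply (4.8) to $h=(0,p')$ with $M'_{[1]}h=u_{[1]}$ and $\|h\|\lesssim\|u_{[1]}\|$. This gives

$$\nu^2\|u_{[1]}\|^2\lesssim(\nu^4\|u\|+\mu\nu^2\|\zeta\|)\|u_{[1]}\|.$$

Then apply (4.8) to $h=(\mathbf 1,0)$ to bound $u_{[0]}$.

For (B.4), denote the right-hand side by $b$, and note that $b\lesssim e$. Compare the minimizer $\zeta$ with a variation of norm $O(\|f_{[\le1]}\|)$ that cancels $f_{[\le1]}$. This gives

$$\mu\|\zeta\|_\nu^2\lesssim\nu^4e^2+\mu\|f_{[\le1]}\|^2,$$

so $\|\alpha\|\lesssim b$.

Next compare $\zeta$ with $h=(\alpha,p')$, where $\|p'\|\lesssim b$ and $(f+M'h)_{[1]}=0$. The residuals of $\zeta$ and $h$ agree in degree 0, so $\|\zeta\|_\nu^2\le\|h\|_\nu^2+C\nu^4e^2/\mu$. Subtract $\|(\alpha,0)\|_\nu^2$ from both sides and use (4.6). The result is $\|p\|^2\lesssim b\|p\|+b^2$, so $\|p\|\lesssim b$. ∎

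*Proof of Lemma 4.5.* The bounds on $e$ and $\|\zeta\|$ follow from (4.2) and (4.8).

We have $|\sum_r\alpha_r|\le\|L\zeta\|\le\nu^3$. Since the $\gamma_r$ are positive, this sum and the differences in (B.2) together control $\|\alpha\|$. This proves part 1.

Part 2 follows from (B.1), because $\|w_{\rm hi}\|\le\nu^3$, $\|f_{\rm lo}\|\le\nu$ and $\|F-w\|\le\sqrt P$.

For part 3, the assumption $\mu\ge\nu^4/\eta$, part 2 and Lemma 4.4 give

$$\|w_{\rm lo}\|\lesssim\eta\mu,\qquad\|q\|\lesssim P/\mu,\qquad\|q_{\rm hi}\|\lesssim\nu^3\|\zeta\|^2\lesssim\min\{\nu^3,\ \nu P/\mu\}.$$

Thus $|\langle w,q\rangle|+\|q_{\rm hi}\|^2\lesssim\eta P$. If $\rho<3/4$ and $\eta$ is small, (4.10) forces $\|q_{\rm lo}\|^2\ge P/8$. Comparison with $\|q\|\lesssim P/\mu$ gives $P\gtrsim\mu^2$ and $\|q_{\rm lo}\|\gtrsim\mu$. Hence $\|F^+_{\rm lo}\|\gtrsim\mu$ as well.

Suppose also that $\rho<1/4$. The next damping parameter then lies in $[\mu,2\mu]$. If the step is accepted, part 2 applied at $z^+$ shows that the next predicted decrease is $\gtrsim\mu^2$. If it is rejected, the point is unchanged and $\mu$ doubles. Diagonalizing $H$ in (3.1) shows that doubling $\mu$ reduces $P$ by a factor of at most 4. ∎

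## Appendix C. Proof of Lemma 4.6

Write

$$e_k=e(z_k),\qquad\chi_k=\|F(z_k)\|/\mu_k,\qquad m_k=\|f_{[\le1]}(z_k)\|.$$

Since $\mu_0\asymp1$, all three are initially $O(\delta)$. We argue by induction while $\mu_k\ge\nu^3$, assuming that $e_j$ and $\chi_j$ are below a small fixed constant for $j\le k$. The estimates below bound their next values by $O(\delta)$, uniformly in $k$. This closes the induction when $\delta_0$ is small.

Under the induction hypothesis, the bounds on $\zeta_k$ given below make Lemma 4.4 applicable. By (4.10), $\rho_k\ge3/4$. Hence each step is accepted, and $\mu_{k+1}/\mu_k\in[1/3,7/8]$. This gives the assertions about $k_1$ and $\mu_{k_1}$. It also shows that the numbers

$$\beta_k=\begin{cases}\mu_k+\nu/\sqrt{\mu_k},&\mu_k\ge\nu^2,\\ \sqrt{\mu_k}/\nu+\nu^3/\mu_k,&\nu^3\le\mu_k<\nu^2,\end{cases}$$

have a sum bounded independently of $\nu$.

*First stage: $\mu_k\ge\nu^2$.* By (B.4), $\|\zeta_k\|\lesssim m_k+\beta_ke_k\lesssim e_k$. By (B.3) and Lemma 4.4, $m_{k+1}\lesssim\mu_ke_k+\|\zeta_k\|^2$. Since $e_k$ is small, we obtain

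$$m_{k+1}\le\tfrac12m_k+C\beta_ke_k,\qquad e_{k+1}\le e_k+C(m_k+\beta_ke_k).$$

Thus $e_k+2Cm_k$ grows by a factor of at most $1+O(\beta_k)$ in one iteration. It follows that $e_k\lesssim\delta$, and then that $\sum m_k\lesssim\delta$ and $\sum\|\zeta_k\|\lesssim\delta$.

Estimate (B.3) also gives $\|w\|\lesssim\mu_ke_k$, while $\|q\|\lesssim\chi_k^2\mu_k$. Hence $\chi_{k+1}\lesssim e_k+\chi_k^2$, which keeps $\chi_k\lesssim\delta$.

*Second stage: $\nu^3\le\mu_k<\nu^2$.* By (4.6) and (4.8),

$$\|\zeta_k\|\lesssim\frac{\|F\|}{\nu\sqrt{\mu_k}}\le\beta_k\chi_k.$$

We also have $\|w_{\rm hi}\|\lesssim\nu^3(e_k+\|\zeta_k\|)$ and $\nu^2\|f_{\rm lo}\|^2\lesssim e_k\|F\|$. Therefore (B.1) and Lemma 4.4 give

$$\chi_{k+1}\le C\beta_k(\chi_k+e_k)+C(\chi_k+e_k)\chi_k,\qquad e_{k+1}\le e_k+C\beta_k\chi_k.$$

By the induction hypothesis, $C(\chi_k+e_k)\le1$. So $\chi_k+e_k$ grows by a factor of at most $1+O(\beta_k)$. It remains $O(\delta)$ up to and including $k_1$, and again $\sum\|\zeta_k\|\lesssim\delta$. In particular, $\|F(z_{k_1})\|\lesssim\delta\nu^3$.

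*The weights.* In both stages $\|w_{\rm hi}\|\lesssim\nu^3$ and $\mu_k\ge\nu^3$, so the right-hand side of (B.2) is $O(\nu^2)$. Moreover, $\gamma_r=\gamma_r^*+O(\delta)$ and $\lambda^+=\lambda+\alpha+O(\delta\|\zeta_k\|)$. Iteration $k$ therefore changes $\Delta$ by $O(\delta\|\zeta_k\|+\nu^2)$. The total change is $O(\delta^2+\nu^2\log(1/\nu))$, which is $O(\delta^2)$ for small $\nu$. ∎
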